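# A Sharper Depth Bound for Indexical Policies, and When Its Converse Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

An indexical policy with choose rules tells a depth-first planner which paths to explore. Drexler, Ståhlberg, Fritzsche, and Bonet proved that the executions of a structurally terminating policy have polynomial length. They asked whether every class of tasks with polynomial-length plans has such a policy. We strengthen their theorem and answer their question.

We assign each policy a *degree* $\delta$, which is finite for all structurally terminating policies and for some others. On tasks with $n$ objects, executions have length $O(n^\delta)$. This exponent never exceeds the earlier one, and it is optimal among bounds that use only the modes, conditions, and effects of the rules and the ranges of the features. When the objects are linearly ordered, the new bound has an exact converse: a class has plans of length $O(n^k)$ iff a policy of degree at most $k$ solves it.

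For structural termination, the converse is false. We give a tractable class with linear-length plans that no terminating policy over the original feature language solves. Unless NP = RP, the converse for structural termination also fails with an order and arbitrary polynomial-time features.

**Keywords:** Generalized Planning, Indexical Policies, Termination, Expressive Power

## 1 Introduction

A plan leads from the initial state of a planning task to a goal state. Even when a short plan exists, a planner that remembers the states it has seen may run out of memory before finding one. Drexler et al. [10] avoid this with search control that is written once per domain as an indexical policy. The policy keeps objects in registers, and its *choose rules* say where the search may backtrack.

Their main theorem bounds the depth of this search. If the policy passes the structural termination test, its trajectories on tasks with $n$ objects have length $O(n^{D|\Psi_{\mathrm N}|})$. Here $\Psi_{\mathrm N}$ is the set of numerical features, each of which takes $O(n^D)$ values. The bound charges for every feature, however the features interact. It also works in only one direction: classes solved by such policies have short plans, and the converse is left open.

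Our main result is a depth bound with a weaker hypothesis and a stronger conclusion. We compute a *degree* $\delta$ from the rules and show that trajectories have length $O(n^\delta)$. Structural termination implies $\delta\le D|\Psi_{\mathrm N}|$, and no exponent below $\delta$ is valid in the abstraction that defines the degree. The degree also recognizes a kind of progress that structural termination discards: a register that moves down a linear order on the objects. With it, policies of degree at most $k$ solve exactly the classes of ordered tasks with plans of length $O(n^k)$.

We then show that neither ingredient of this converse can be dropped, using a STRIPS domain of rooms and locked doors. Without an order, every policy over the features of [10] that solves a certain tractable class has an infinite trajectory on that class. This answers the open question negatively, with no complexity assumption, and for every sound termination test. With an order but the original test, even arbitrary polynomial-time features cannot solve the domain, unless NP = RP. A policy of degree one solves all its solvable ordered tasks.

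## 2 Related Work

**Termination of policies.** Structural termination comes from the Sieve procedure for qualitative numerical planning [16]. It has been used to bound the number of subproblems generated by sketches [4] and by indexical sketches [3]. Drexler, Ståhlberg, and Bonet [8] develop the test for indexical policies. The closest result to ours is the depth theorem of [10], whose proof counts tuples of feature values. In [3, 8, 10], loading a register never counts as progress.

**Asymptotic bounds for counter systems.** Exact exponents are known for size-change systems [7] and for vector addition systems with states [5, 18]. Our layers and our nested lower-bound walks adapt the method of Zuleger [18] to qualitative effects, where each feature has its own range and may change by any amount. Using tuples of ordered objects as a counter is a standard device of descriptive complexity [13].

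**Limits of relational features.** General policies can fail because their features do not distinguish states that need different actions [9]. A choose rule can guess the action, so our argument must instead show that progress is invisible. It uses the parity construction of Cai, Fürer, and Immerman [6], in the form of linear equations [1], and Hella's pebble game [11].

**Partial information about satisfiability.** Weak information about which formulas are satisfiable can suffice to decide satisfiability [14]. Sivakumar [15] showed that excluding one answer vector for logarithmically many formulas suffices for formulas with at most one solution. Our conditional lower bound follows this pattern of algebraic encoding and candidate elimination. The new step is to extract the information from a termination certificate.

## 3 Background

Our definitions are those of [10]. A domain has finitely many predicates and action schemas. A task adds $n$ objects, an initial state, and a goal. We assume $n\ge2$ throughout. A class is a set of tasks over one domain. It has *plans of length $O(n^k)$* if, for some constant $c$, each of its solvable tasks has a plan with at most $cn^k$ actions.

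States contain the static atoms and atoms that describe the goal. We call the feature language of [10] the *base language*. It builds concepts and roles with description-logic constructors, including transitive closure, and with relational algebra. Its Boolean features test emptiness. Its numerical features are arithmetic combinations of cardinalities and distances.

For each numerical feature $f$, we fix an integer $D_f\ge1$ such that $f$ takes $O(n^{D_f})$ values on each task. Drexler et al. compute a common such exponent $D$. We may thus take $D_f\le D$, leaving aside the trivial case $D=0$ of constant features.

### 3.1 Policies and Structural Termination

A policy has finitely many modes, registers, features, and rules. An *augmented state* consists of a planning state, a mode, and the register contents. A rule $m\,\|\,C\mapsto\cdots\|\,m'$ is applicable in mode $m$ when its condition $C$ holds, and it leads to mode $m'$. Conditions test Boolean features and compare numerical features with zero.

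- A *transition rule* applies an action that changes the features according to an effect $E$. For a numerical feature $f$, the effect contains at most one of $f{\downarrow}$ (decrease), $f{\uparrow}$ (increase), and $f?$ (any change). Unmentioned features stay fixed.
- A *do rule* also names the action schema and a concept for each argument.
- A *load rule* $\mathrm{Load}(\mathsf C,\mathsf r)$ stores an element of a concept or role in register $\mathsf r$.
- A *choose rule* $\mathrm{Choose}(\mathsf C,\mathsf r)$ does the same for a concept, but allows backtracking.

A *trajectory* follows rules from the initial planning state, the initial mode $m_0$, and empty registers.

The *solved* augmented states form the least set that contains the goal states and every state in which some rule contributes and all contributing rules succeed. A choose rule contributes if it is applicable, and succeeds if some successor is solved. Any other rule contributes if it has a successor, and succeeds if all its successors are solved. A policy solves a task if the initial augmented state is solved, and it solves a class if it solves each solvable task. We need two immediate consequences.

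- **(S1)** If a policy solves a task, some trajectory reaches a goal.
- **(S2)** Suppose that a trajectory reaches a goal, that exactly one rule is applicable in each earlier state, and that this rule is a choose rule or has a single successor. Then the policy solves the task.

The vertices of the *policy graph* [8] consist of a mode, the values of the Boolean features, and the truth values of the conditions $f>0$. A rule labels an edge between two vertices whenever they are consistent with its modes, condition, and effect. In particular, $f{\downarrow}$ requires $f>0$ at the source, and $f{\uparrow}$ requires it at the target. A load or choose rule has the effect $f?$ for every feature $f$ that depends on its register. Every trajectory induces a walk in this graph.

By a *component* we mean a strongly connected component with at least one edge. Sieve repeatedly deletes an edge with effect $f{\downarrow}$ from a component that has no $f{\uparrow}$ or $f?$, or symmetrically an edge with $f{\uparrow}$. Its further clause for irreversible Boolean flips never applies inside a component, because the vertices record the Boolean values. The policy is *structurally terminating* if Sieve makes the graph acyclic.

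## 4 Descending Rules and the Degree of a Policy

A task is *ordered* if it has a distinguished static predicate $<$ that linearly orders its objects. Any task can be ordered without changing its plans, for example by the order of declaration. A policy that mentions $<$ is run only on ordered tasks.

Let $\mathsf{below}(\mathsf r)$ be the concept of the objects smaller than the object in $\mathsf r$. Its cardinality $\mathit{pos}_{\mathsf r}$ is a feature with exponent one. A load or choose rule into $\mathsf r$ is *descending* if its concept has the form $\mathsf C\sqcap\mathsf{below}(\mathsf r)$. Such a rule always decreases $\mathit{pos}_{\mathsf r}$.

We obtain the graph $G$ of a policy by building the policy graph with $\mathit{pos}_{\mathsf r}{\downarrow}$ in place of $\mathit{pos}_{\mathsf r}?$ for descending rules, and keeping the part reachable from vertices with mode $m_0$. Trajectories still induce walks in $G$.

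A *direction* $\sigma$ is an expression $f{\downarrow}$ or $f{\uparrow}$, and we set $D_\sigma=D_f$. An edge *advances* $\sigma$ if its effect contains $\sigma$. It *resets* $\sigma$ if its effect contains $f?$ or the opposite direction. A walk or component is *$\sigma$-monotone* if none of its edges resets $\sigma$.

**Definition 1.** The *layers* $G_0\supseteq G_1\supseteq\cdots$ are defined as follows. The layer $G_0$ consists of the edges of $G$ that lie on cycles. For $t\ge1$, we obtain $G_t$ from $G_{t-1}$ in two steps.

1. Delete every edge that, for some $\sigma$ with $D_\sigma\le t$, advances $\sigma$ and lies in a $\sigma$-monotone component of $G_{t-D_\sigma}$.
2. Delete the edges that no longer lie on a cycle.

The *degree* $\delta$ is the least $t$ such that $G_t$ has no edges, or $\infty$ if there is no such $t$.

The definition runs Sieve with delays. Once a feature becomes monotone in a component, its advancing edges survive for at most $D_f$ further steps of the construction, and the delays of different features run in parallel.

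**Example 1.** Let $f$ and $g$ count objects, and let $h$ count pairs, so that $D_f=D_g=1$ and $D_h=2$. Consider one mode with the rules
$$\{f>0\}\mapsto\{f{\downarrow},g?\},\qquad \{g>0\}\mapsto\{g{\downarrow}\},\qquad \{h>0\}\mapsto\{h{\downarrow}\}.$$
The first rule is absent from $G_1$, and the other two disappear in $G_2$. The degree is $2$, while $D|\Psi_{\mathrm N}|=6$. ∎

## 5 A Sharper Bound on Search Depth

To say in what sense the degree is optimal, we forget what the features mean. An *abstract run of scale $n$* is a walk in $G$ from a vertex with mode $m_0$, together with a value in $\{0,\dots,n^{D_f}\}$ for each numerical feature $f$ at each position. The values must agree with the vertices and obey the effects of the edges. All proofs are in the appendix.

**Theorem 1.** *Let $\Pi$ be an indexical policy with choose rules, and let $\delta$ be its degree.*

*(a) If $\delta$ is finite, every trajectory of $\Pi$ on a task with $n$ objects has $O(n^\delta)$ transitions.*

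*(b) If $\Pi$ is structurally terminating, then $\delta\le\sum_{f\in\Psi_{\mathrm N}}D_f\le D|\Psi_{\mathrm N}|$.*

*(c) For every integer $d$ with $1\le d\le\delta$, the policy has abstract runs of scale $n$ with $\Omega(n^d)$ transitions.*

*The hidden constants depend only on $\Pi$.*

Parts (a) and (b) contain the depth theorem of [10]. By part (c), any further improvement, of either the exponent or the hypothesis, must use more information about the features or the domain.

The analysis of depth-first execution in [10] needs termination only to bound the trajectories. It therefore extends to all policies of finite degree: on a task that the policy solves, the search finds a plan while storing $O(n^\delta)$ augmented states.

### 5.1 Completeness

On ordered tasks, Theorem 1(a) has a converse with the same exponent.

**Theorem 2.** *Let $\mathcal Q$ be a class of ordered tasks, and let $k\ge0$ be an integer. Then $\mathcal Q$ has plans of length $O(n^k)$ iff it is solved by a policy of degree at most $k$ over the base language with $<$.*

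The policy in the proof guesses actions while $k$ registers count down. Its search is exhaustive, so the theorem concerns expressive power and not running time. The next section shows that, although this construction is simple, structural termination has no substitute for it.

## 6 Limits of Structural Termination

We first define the domain. We then remove the order, and afterwards the progress made by descending rules.

### 6.1 The Doors Domain

The domain has fluent predicates $\mathit{at}$ and $\mathit{has}$ and three action schemas. Each requires $\mathit{at}(l)$ and replaces it by $\mathit{at}(l')$.

- $\mathit{take}(l,l',a)$ requires the static atom $\mathit{Take}(l,l',a)$ and adds $\mathit{has}(a)$.
- $\mathit{pass}(l,l',a,b,c)$ requires the static atom $\mathit{Gate}(l,l',a,b,c)$ together with $\mathit{has}(a)$, $\mathit{has}(b)$, and $\mathit{has}(c)$.
- $\mathit{drop}(l,l',a)$ requires the static atom $\mathit{Drop}(l,l',a)$ and $\mathit{has}(a)$, and deletes $\mathit{has}(a)$.

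A *lock* is a nonempty system of constraints on Boolean variables, each on three variables that need not be distinct. A *door* from room $u$ to room $u'$ is a one-way corridor built from a lock. It has its own inner cells and its own two *keys* $X^0,X^1$ for each variable $X$. The corridor has three parts.

1. For each variable, one step has $\mathit{Take}$ atoms for its two keys.
2. For each constraint, one step has a $\mathit{Gate}$ atom for each triple of keys that satisfies it.
3. For each variable, one step has $\mathit{Drop}$ atoms for its two keys.

A task has a set of rooms and one door for each ordered pair of distinct rooms. The agent starts in one room without keys and must reach another. We write $s_u$ for the state whose only fluent atom is $\mathit{at}(u)$.

A door is *open* if its lock is satisfiable, and *closed* otherwise. An agent that enters a door from $s_u$ can leave it iff it is open, and it then arrives in $s_{u'}$. A solvable task thus has a plan that visits no location twice, and this plan has fewer than $n$ actions.

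Let $\mathcal Q_{\mathrm{doors}}$ be the class of all these tasks. Let $\mathcal Q_\oplus$ be the subclass in which every constraint is an equation $X\oplus Y\oplus Z=\beta$. Gaussian elimination and graph search solve $\mathcal Q_\oplus$ in polynomial time. Both classes are closed under renaming objects, so features cannot name individual objects.

### 6.2 Without an Order

**Theorem 3.** *Let $\Pi$ be a policy with choose rules over the base language, without an order, that solves $\mathcal Q_\oplus$. Then on some solvable task of $\mathcal Q_\oplus$, the policy has an infinite trajectory that never reaches a goal. In particular, no structurally terminating policy over the base language solves $\mathcal Q_\oplus$.*

This refutes the converse that is left open in Section 6.1 of [10]. The features cannot distinguish a task whose open doors form one long path from a task in which all doors are open. A policy that can walk the whole path in the first task can walk in circles in the second.

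### 6.3 With an Order and Stronger Features

An order destroys this symmetry, and a richer language could solve the equations. We therefore allow *polynomial-time features*. Each numerical feature may be any polynomial-time function of the task, the planning state, and the registers on which it is declared to depend. Its range need not be polynomial.

**Theorem 4.** *If a structurally terminating policy with choose rules and polynomial-time features solves the class of all ordered versions of tasks in $\mathcal Q_{\mathrm{doors}}$, then NP = RP.*

Choose rules can guess the keys, but structural termination also needs a feature that is monotone along a long stretch of the route while its registers stay fixed. Such a feature reveals enough about the route to recover a satisfying assignment encoded in it.

Some complexity assumption is necessary here, because if P = NP, the goal distance is a polynomial-time feature. For features computed by circuits, the two implications meet.

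**Corollary 5.** *The following are equivalent.*

1. *Every class of ordered tasks with polynomial-length plans is solved by a structurally terminating policy whose numerical features have polynomial-size circuits.*
2. *NP ⊆ P/poly.*

## 7 Conclusions

The degree bounds the search depth of more policies than structural termination does, with an exponent that is never larger. On ordered tasks, it characterizes plan length exponent by exponent. The table shows whether polynomial-length plans guarantee a policy over the base language.

| | Structural termination | Finite degree |
|---|---|---|
| Unordered tasks | No | No |
| Ordered tasks | No, unless NP = RP | Yes |

These results have limits. The exponent is optimal for abstract runs, and the trajectories in a particular domain may be shorter. Computing it uses the policy graph, which can be exponential in the number of features. Finally, Theorem 2 gives no useful bound on backtracking, and we have not tested whether descending rules help a learner.

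## A Proofs for Section 5

Definition 1 applies to any finite directed graph with effects on its edges and any integer exponents $D_f\ge1$. The next two lemmas hold in this generality. A graph *makes progress* if every nonempty closed walk advances some direction that it does not reset.

**Lemma 6.** *A graph that Sieve makes acyclic makes progress. A graph that makes progress has degree at most $\sum_fD_f$.*

*Proof.* Given a nonempty closed walk, consider the first of its edges that Sieve deletes. At that moment, the whole walk lies in one component. The deleted edge advances a direction that this component does not reset. This proves the first claim, by an argument also used in [10].

For the second claim, let $K$ be a component of $G_t$ whose effects mention only numerical features in a set $F$. We show by induction on $|F|$ that no edge of $K$ lies in layer $t+\sum_{f\in F}D_f$.

Some closed walk uses exactly the edges of $K$. Hence $K$ advances a direction $\sigma$ of some $f\in F$ and is $\sigma$-monotone. In particular, no such $K$ exists if $F$ is empty. By Definition 1, the edges of $K$ that advance $\sigma$ are absent from $G_{t+D_f}$. The components of that layer inside $K$ therefore mention only features in $F\setminus\{f\}$, and the induction hypothesis applies. Taking $t=0$ gives the claim. ∎

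**Lemma 7.** *For every graph $G$ of finite degree $\delta$, there is a positive integer $c$ with the following property. Let $N\ge1$, and cut a finite walk into $L$ consecutive nonempty blocks. Suppose that, for every $\sigma$, every $\sigma$-monotone sequence of consecutive blocks has at most $N^{D_\sigma}$ blocks that contain an edge advancing $\sigma$. Then $L\le cN^\delta$.*

*Proof.* Let $V$ be the number of vertices. Put $H_0=G$, and for $t\ge1$ let $H_t$ be the graph after step 1 in the construction of $G_t$. Let $a_t$ count the blocks with an edge outside $H_t$, and let $b_t$ count those with an edge outside $G_t$.

The blocks inside $H_t$ form at most $a_t+1$ maximal sequences. Each is a walk in $H_t$, so it uses at most $V-1$ edges that lie on no cycle of $H_t$. Thus
$$b_t+1\le V(a_t+1).$$

Now let $t\ge1$. A block counted by $a_t$ but not by $b_{t-1}$ lies inside $G_{t-1}$ and contains an edge deleted in step 1 because of some $\sigma$. This block advances $\sigma$ and lies in a $\sigma$-monotone component of $G_{t-D_\sigma}$.

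The blocks inside $G_{t-D_\sigma}$ form at most $b_{t-D_\sigma}+1$ maximal sequences. Each stays in one component, because a layer has no edges between components. If that component is $\sigma$-monotone, the sequence has at most $N^{D_\sigma}$ advancing blocks. Hence
$$a_t\le b_{t-1}+\sum_{\sigma:\,D_\sigma\le t}(b_{t-D_\sigma}+1)\,N^{D_\sigma}.$$

Since $a_0=0$, induction gives $b_t+1\le c_tN^t$, where $c_t$ depends on neither $N$ nor the walk. Finally, $L=b_\delta$, because $G_\delta$ has no edges. ∎

### Proof of Theorem 1

**(a)** Choose $N=O(n)$ so that each $f$ takes at most $N^{D_f}$ values on the task. Cut any finite trajectory into single transitions. On a $\sigma$-monotone segment, the feature of $\sigma$ moves in only one direction, and each advancing transition gives it a new value. Lemma 7 thus bounds the length by $cN^\delta=O(n^\delta)$. This also excludes infinite trajectories.

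**(b)** By Lemma 6, the policy graph makes progress. A closed walk of $G$ is also a closed walk of the policy graph. With the original effects, it advances a direction of some feature $f$ and does not reset it. None of its edges then has the effect $f?$, so the replacement in Section 4 leaves its effects on $f$ unchanged. Hence $G$ makes progress, and Lemma 6 gives the bound.

**(c)** We construct a long walk, bound its monotone segments, and then assign values.

*The walk.* Fix an integer $N\ge1$. For each $t<d$ and each component $K$ of $G_t$, fix a *tour*, that is, a closed walk in $K$ that uses all its edges. We define closed walks $W(K,t)$ by downward induction on $t$.

A *round* follows the tour of $K$. If $t<d-1$, it also includes one copy of $W(K',t+1)$ for each component $K'$ of $G_{t+1}$ inside $K$, inserted at a visit to the first vertex of that copy. The walk $W(K,t)$ consists of $N$ rounds.

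Since $d\le\delta$, the layer $G_{d-1}$ has a component. Let $K_0$ be the component of $G_0$ that contains it. Then $W(K_0,0)$ has at least $N^d$ edges.

*Monotone segments.* We claim that every $\sigma$-monotone segment of $W(K,t)$ advances $\sigma$ only $O(N^{D_\sigma})$ times. We again use downward induction on $t$.

If $K$ is $\sigma$-monotone, its advancing edges are absent from $G_{t+D_\sigma}$. They occur only in tours of layers $t+i$ with $i<D_\sigma$. Each such tour is traversed $N^{i+1}\le N^{D_\sigma}$ times, and there are constantly many tours.

Otherwise every round resets $\sigma$, so the segment meets at most two rounds. It then consists of constantly many edges of the tour of $K$ and constantly many segments of walks $W(K',t+1)$. The induction hypothesis proves the claim.

*Values.* Prepend to $W(K_0,0)$ a fixed path from a vertex with mode $m_0$. For some constant $C$, every $\sigma$-monotone segment of the resulting walk advances $\sigma$ at most $CN^{D_\sigma}$ times.

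Fix a feature $f$. Let $\alpha_i$ count the $f{\downarrow}$ edges in the longest $f{\downarrow}$-monotone segment that starts at position $i$. Let $\beta_i$ count the $f{\uparrow}$ edges in the longest $f{\uparrow}$-monotone segment that ends there. Give $f$ the value $0$ if the vertex at $i$ says $f=0$, and the value $1+\max(\alpha_i,\beta_i)$ otherwise. Consider the edge from $i$ to $i+1$.

- If it has $f{\downarrow}$, its source has $f>0$, and $\alpha_i=\alpha_{i+1}+1$ and $\beta_{i+1}=0$. The value decreases.
- If it has $f{\uparrow}$, its target has $f>0$, and $\beta_{i+1}=\beta_i+1$ and $\alpha_i=0$. The value increases.
- If it does not mention $f$, then $\alpha$, $\beta$, and the truth value of $f>0$ are unchanged.
- If it has $f?$, there is nothing to check.

For $N=\lfloor n/(C+1)\rfloor\ge1$, all values of $f$ are at most $n^{D_f}$. This gives an abstract run of scale $n$ and length $\Omega(n^d)$. ∎

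### Proof of Theorem 2

If a policy of degree at most $k$ solves $\mathcal Q$, then (S1) and Theorem 1(a) give plans of length $O(n^k)$.

Conversely, suppose that $cn^k$ actions suffice, where $c$ is a positive integer. Let the action schemas be $\mathtt{op}_1,\dots,\mathtt{op}_A$, with arities $a_1,\dots,a_A$. The policy has digit registers $\mathsf z_1,\dots,\mathsf z_k$, argument registers $\mathsf x_i$, and one more register $\mathsf y$. Its numerical features are $p_i=\mathit{pos}_{\mathsf z_i}$. Its only Boolean feature $b$ says that $\mathsf{below}(\mathsf y)$ is nonempty.

Let $\top$ denote all objects, and let $\mathsf C_{\mathsf r}$ denote the content of $\mathsf r$. The concepts
$$\mathsf{last}=\neg\exists{<}.\top,\qquad \mathsf{pred}(\mathsf r)=\bigl(\neg\exists{<}.\mathsf{below}(\mathsf r)\bigr)\sqcap\mathsf{below}(\mathsf r)$$
denote the largest object and the predecessor of the object in $\mathsf r$. We write $\mathrm{skip}$ for $\mathrm{Load}(\mathsf{last},\mathsf y)$, and we identify the modes $\mathit{fill}_0$ and $\mathit{ask}_1$.

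The policy consists of $c$ copies of the following rules, each copy with its own modes. The index $j$ ranges over the schemas.

1. $\mathit{fill}_i\,\|\,\emptyset\mapsto\mathrm{Load}(\mathsf{last},\mathsf z_i)\,\|\,\mathit{fill}_{i-1}$, for $1\le i\le k$.
2. $\mathit{ask}_j\,\|\,\emptyset\mapsto\mathrm{Choose}(\top,\mathsf y)\,\|\,\mathit{test}_j$.
3. $\mathit{test}_j\,\|\,\{b\}\mapsto\mathrm{skip}\,\|\,\mathit{ask}_{j+1}$, for $j<A$.
4. $\mathit{test}_j\,\|\,\{\neg b\}\mapsto\mathrm{skip}\,\|\,\mathit{arg}_{j,0}$.
5. $\mathit{arg}_{j,i-1}\,\|\,\emptyset\mapsto\mathrm{Choose}(\top,\mathsf x_i)\,\|\,\mathit{arg}_{j,i}$, for $1\le i\le a_j$.
6. $\mathit{arg}_{j,a_j}\,\|\,\emptyset\mapsto(\mathtt{op}_j(\mathsf C_{\mathsf x_1},\dots,\mathsf C_{\mathsf x_{a_j}}),\emptyset)\,\|\,\mathit{tick}$.
7. $\mathit{tick}\,\|\,\{p_1{=}0,\dots,p_{i-1}{=}0,p_i{>}0\}\mapsto\mathrm{Load}(\mathsf{pred}(\mathsf z_i),\mathsf z_i)\,\|\,\mathit{fill}_{i-1}$, for $1\le i\le k$.
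8. $\mathit{tick}\,\|\,\{p_1{=}0,\dots,p_k{=}0\}\mapsto\mathrm{skip}\,\|\,\mathit{fill}_k$ of the next copy, if there is one.

The initial mode is $\mathit{fill}_k$ of the first copy.

*The policy solves $\mathcal Q$.* Since $n\ge2$, rule 2 can make $b$ true or false. Rules 2–6 can therefore select and apply any applicable ground action. The empty effect of rule 6 holds because actions change none of the features. The digits $p_k\cdots p_1$ count from $n^k-1$ down to zero in base $n$, so each copy allows $n^k$ actions. Every plan with at most $cn^k$ actions is thus followed by some trajectory. At most one rule is applicable in any state, and only choose rules have several successors, so (S2) applies.

*The degree is at most $k$.* We show for $0\le t\le k$ that $G_t$ contains no edge of rule 7 with $i>k-t$ and no edge of rule 1 with $i\ge k-t$.

Rule 8 lies on no cycle, and for $k\ge1$ it is the only rule that enters $\mathit{fill}_k$. This proves the case $t=0$.

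Assume the statement for some $t<k$, and put $i=k-t$. Only rule 1 with index $i$ resets $p_i{\downarrow}$, and it is absent from $G_t$. Rule 7 with index $i$ is descending, so it advances $p_i{\downarrow}$ and is absent from $G_{t+1}$. If $i>1$, these two rules are the only ones that enter $\mathit{fill}_{i-1}$, so rule 1 with index $i-1$ is absent as well.

Every cycle of modes uses rule 7. Hence $G_k$ has no edges. ∎

## B Proofs for Section 6

Let $\rho$ be the number of objects that the registers of the policy can hold, counting two for each role register.

### Proof of Theorem 3

*Definability.* Let $C^k_{\infty\omega}$ be the logic with $k$ variables, counting quantifiers, and infinite conjunctions and disjunctions. We represent the register contents by $\rho$ variables.

There is a $k\ge\rho+2$ such that, for each fixed set of nonempty registers, this logic defines every concept, role, and Boolean feature of $\Pi$, and every statement "$f=j$" with $j\in\mathbb N\cup\{\infty\}$. This follows by induction on expressions. Relational algebra and the description-logic constructors other than transitive closure are first-order. Paths of any given length can be described by reusing a fixed number of variables, which handles transitive closures and distances. Nested counting quantifiers express cardinalities. An arithmetic operation is a disjunction over the values of its operands.

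*Two tasks.* For some $\varepsilon>0$, there are arbitrarily large simple cubic graphs in which every set $X$ of at most half of the vertices has at least $\varepsilon|X|$ outgoing edges [12]. Let $H$ be such a graph with more than $2k/\varepsilon$ vertices. It is connected. Deleting at most $k$ edges leaves a connected component with more than half of the vertices, since otherwise at least $\varepsilon|V(H)|/2>k$ edges would have been deleted. We call this component *large*.

The lock $\Gamma_0$ has a variable for each edge of $H$. For each vertex, it requires the three incident variables to sum to $0$ modulo two. The lock $\Gamma_1$ requires the sum $1$ at one vertex and is otherwise the same. The all-zero assignment satisfies $\Gamma_0$. Adding all equations shows that $\Gamma_1$ is unsatisfiable.

The tasks $P_0$ and $P_1$ have the same objects, with rooms $1,\dots,R$, start $1$, and goal $R$. In $P_0$, every door has the lock $\Gamma_0$. In $P_1$, the doors from $u$ to $u+1$ have $\Gamma_0$, and all others have $\Gamma_1$. Both tasks are solvable and belong to $\mathcal Q_\oplus$.

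Call a key *hidden* if its door is closed in $P_1$. For a set $F$ of fluent atoms without hidden keys, let $A_i(F)$ consist of $F$ and the static and goal atoms of $P_i$.

*Indistinguishability.* Let $a$ and $b$ assign objects to the same subset of the $k$ logical variables. A lock variable is *marked* if one of its keys is a value of $a$. For a set $Z$ of variables of closed doors, let $\pi_Z$ swap the two keys of each variable in $Z$ and fix all other objects. We write $a\sim b$ if some $Z$ satisfies two conditions:

1. $b=\pi_Z\circ a$.
2. In each closed door, negating the variables in $Z$ turns $\Gamma_1$ into a system with right-hand side $1$ at exactly one vertex $w$, and $w$ lies in the large component of $H$ minus the marked edges of that door.

The empty assignments are related, with $Z=\emptyset$. Unassigning a variable preserves $\sim$, because large components only grow.

If $a\sim b$, then $a\mapsto b$ is a partial isomorphism from $A_1(F)$ to $A_0(F)$. Indeed, $\pi_Z$ preserves the truth of all atoms except the $\mathit{Gate}$ atoms at the vertices $w$. These mention keys of all three edges at $w$. One of those edges is unmarked, since $w$ lies in a large component.

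Suppose next that $a\sim b$ and that some logical variable is unassigned. We construct a bijection $h$ on the objects such that $(a,o)\sim(b,h(o))$ for every $o$. It fixes all objects other than hidden keys.

For a variable $e$ of a closed door, choose a path of unmarked edges from $w$ into the large component that remains when $e$ is deleted together with the marked edges. Such a path exists, because the new large component lies inside the old one. Let $Z'$ be the symmetric difference of $Z$ and this path, and let $h$ act as $\pi_{Z'}$ on the two keys of $e$. Negating the path moves the right-hand side $1$ to its other end and changes no marked variable. Thus $Z'$ witnesses $(a,o)\sim(b,h(o))$ for both keys $o$ of $e$. The map $h$ is a bijection, since it permutes each pair of keys.

These properties give Duplicator a winning strategy in the bijective $k$-pebble game. By Hella's theorem [11], $a\sim b$ therefore implies that $(A_1(F),a)$ and $(A_0(F),b)$ satisfy the same formulas of $C^k_{\infty\omega}$.

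*Copying a trajectory.* By (S1), some trajectory on $P_1$ reaches the goal. Stop it at its first goal state. It enters no closed door, so it visits the rooms $1,\dots,R$ in order, and its actions and fluent atoms mention no hidden key.

We copy it to $P_0$ step by step, keeping the same modes and fluent atoms, and keeping the register contents related by $\sim$. Corresponding states then have equal feature values, so the same conditions hold.

If the original step applies an action, we apply the same action. It is applicable because its door is identical in both tasks, and it changes the features in the same way. Each argument $o$ satisfies $(a,o)\sim(b,o)$, so it belongs to the same concepts. The step is thus allowed by the same rule.

If the original step stores an object or a pair, we extend $a\sim b$ once or twice, using the two spare variables. The images belong to the same concept or role. We store them and discard the old contents, which preserves $\sim$.

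*Repeating a segment.* Every permutation of the rooms that fixes $R$ extends to an automorphism of the static and goal atoms of $P_0$, by moving each door with its two ends. These automorphisms map transitions of $\Pi$ to transitions of $\Pi$, and non-goal states to non-goal states.

An augmented state with planning state $s_u$ involves at most $2\rho+1$ rooms: the room $u$ and, for each stored object, either that room itself or the two ends of its door. An automorphism moves all these rooms into $\{1,\dots,2\rho+1,R\}$. Since the size of a door does not depend on $R$, the number of orbits of such augmented states is bounded independently of $R$.

For large $R$, the copied trajectory therefore contains a nonempty goal-free segment $\tau$ from some $\bar s$ to $\pi(\bar s)$, where $\pi$ is one of these automorphisms. Follow the trajectory to $\bar s$, and continue with $\tau,\pi(\tau),\pi^2(\tau),\dots$. The result is an infinite trajectory on $P_0$ without a goal state. ∎

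### Proof of Theorem 4

Call a sequence of values *$t$-steep* if it is nondecreasing or nonincreasing and contains more than $t$ distinct values. We show that structural termination forces steep sequences, and that they are rare on random routes.

**Lemma 8.** *Let $\Pi$ be structurally terminating, and let $d=\max(1,|\Psi_{\mathrm N}|)$. There is a positive integer $c$ such that the following holds for every integer $t\ge1$. If a trajectory visits distinct planning states $s^1,\dots,s^L$ in this order, where $L\ge ct^d+2$, then there are a numerical feature $f$, a single register valuation $v$, and an interval $I$ such that $(f(s^i,v))_{i\in I}$ is $t$-steep.*

*Proof.* Use the policy graph with its original effects, and set all exponents to one. By Lemma 6, its degree is at most $d$. Let $c$ be the constant of Lemma 7.

The visits delimit $L-1>ct^d$ blocks, so the hypothesis of Lemma 7 fails for $N=t$. Some $\sigma$-monotone sequence of blocks thus has more than $t$ advancing blocks. At its block boundaries, the values of the feature $f$ of $\sigma$ form a $t$-steep sequence. No register on which $f$ depends is loaded within these blocks, since that would have the effect $f?$. We can therefore take $v$ to be the valuation at their start. ∎

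**Lemma 9.** *For every even $J\ge4$, there is a constant $C_J$ with the following property. Let $u_1,\dots,u_\lambda$ be $J$-wise independent and uniform on a finite set $U$. Let $g$ map $U$ to a linearly ordered set, and let $t\ge2$ be an integer. Then $(g(u_i))_i$ is $t$-steep with probability at most $C_Jt^{-J/2}$.*

*Proof.* Bellare and Rompel [2] proved that a sum $X$ of $J$-wise independent variables in $[0,1]$ with mean $\mu$ satisfies, for all $a>0$,
$$\Pr[|X-\mu|\ge a]\le8\left(\frac{J\mu+J^2}{a^2}\right)^{J/2}.\tag{1}$$

We may assume $\lambda>t$. Let $z$ be a median of $g$, so that the sets $\{g<z\}$ and $\{g>z\}$ each have density at most $1/2$. If the sequence is $t$-steep, one of these sets contains $u_i$ for at least $t/2$ indices, and these indices form a prefix or a suffix. It suffices to bound the probability of this event for a fixed set $B$ of density $\alpha\le1/2$.

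If $\alpha\lambda\le t/4$, the number of indices with $u_i\in B$ must exceed its mean by at least $t/4$. By (1), this has probability $O(t^{-J/2})$.

Suppose instead that $\alpha\lambda>t/4$. The first or the last $\lfloor\lambda/2\rfloor$ terms must lie entirely inside $B$ or entirely outside it. Each of these four events says that a count with mean $\mu\ge\alpha\lambda/3>t/12$ is zero. By (1) with $a=\mu$, each has probability $O(t^{-J/2})$. ∎

Now let $\Pi$ be as in Theorem 4. We give a polynomial-time algorithm that finds the satisfying assignment of a formula $\varphi$ whenever there is exactly one.

This suffices by the theorem of Valiant and Vazirani [17]. They give a randomized polynomial-time reduction that preserves unsatisfiability and, with inverse polynomial probability, turns a satisfiable formula into one with exactly one satisfying assignment. Together with our algorithm, it puts SAT in RP.

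*Parameters.* Take $c$ and $d$ from Lemma 8, and fix an even $J$ with
$$J/2>(2d+1)(4\rho+1)+1.$$
Let $\ell$ be an upper bound on the size of $\varphi$. We may assume that $\ell$ exceeds any fixed constant. Put $L=c\ell^d+2$, and let $R$ be the least power of two that is at least $8\ell L^2$. Then $R=O(\ell^{2d+1})$, and $S=R^J$ is polynomial in $\ell$.

Let $\mathbb F$ and $\mathbb E$ be the fields with $R$ and $S$ elements. Exhaustive search constructs both in polynomial time. We identify $\mathbb E$ with $\mathbb F^J$ as a set, by cutting bit strings into $J$ parts.

*Routes.* A *seed* is an element $y\in\mathbb F^J$, read as a polynomial of degree below $J$. Fix distinct points $e_1,\dots,e_L\in\mathbb F$. The *route* of $y$ is
$$\mathit{start},\ y(e_1),\ \dots,\ y(e_L),\ \mathit{goal}.$$
For a uniform seed, the values $y(e_i)$ are uniform and $J$-wise independent. The route therefore repeats an element with probability at most $L^2/(2R)\le1/(16\ell)$.

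For $z\in\mathbb E$ and a bit string $p$ of length at most $\ell$, define the seed $h_z(p)=\sum_ip_iz^{i-1}$. Two distinct strings of equal length have the same seed for fewer than $\ell$ values of $z$.

*Tasks.* For a prefix length $j$ and an element $z\in\mathbb E$, we build a task $P_{j,z}$ with rooms $\mathbb F\cup\{\mathit{start},\mathit{goal}\}$. The lock of the door from $u$ to $u'$ encodes a circuit that accepts an assignment $w$ iff

- $w$ satisfies $\varphi$, and
- $u'$ immediately follows $u$ somewhere on the route of $h_z(w_1\cdots w_j)$.

Each binary gate gives one constraint, and one more constraint requires the output to be true. We order the objects in any fixed way.

The circuit evaluates $\varphi$ and performs $O(\ell+L)$ field operations and comparisons, so it has size $O((\ell+L)\log^2R)$. This is $o(R)$, since $\ell\le L\le\sqrt R$. For large $\ell$, the task therefore has $n<R^4$ objects and at most $R^{4\rho}$ register valuations. These exponents do not depend on $J$.

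*Plausible seeds.* Fix $P_{j,z}$. Call a seed $y$ *plausible* if its route repeats a room, or if
$$\bigl(f(s_{y(e_i)},v)\bigr)_{i\in I}$$
is $\ell$-steep for some numerical feature $f$, register valuation $v$, and interval $I$. We can test this in polynomial time by enumerating $f$, $v$, and $I$. The test does not need to know which doors are open.

For fixed $f$ and $v$, the function $u\mapsto f(s_u,v)$ does not depend on $y$. By Lemma 9 and a union bound, the fraction of plausible seeds is at most
$$\frac1{16\ell}+d\,R^{4\rho}L^2\,C_J\,\ell^{-J/2}<\frac1{8\ell}\tag{2}$$
for large $\ell$. The last inequality uses $L^2\le R=O(\ell^{2d+1})$ and the choice of $J$.

If $w$ is the unique satisfying assignment of $\varphi$, then $h_z(w_1\cdots w_j)$ is plausible. This holds by definition if its route repeats a room. Otherwise, the open doors of $P_{j,z}$ form exactly this route. The task is then solvable, so by (S1) some trajectory visits all rooms of the route in order. Lemma 8 with $t=\ell$ gives the required $f$, $v$, and $I$.

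*The algorithm.* For $j=0,1,\dots$, we maintain a list of distinct strings of length $j$, starting with the empty string. If $\varphi$ has a unique satisfying assignment $w$, the list will always contain $w_1\cdots w_j$. Put $M=\lfloor S/\ell\rfloor$.

While the list has at least $M$ strings, select $M$ of them. For a uniform $z$, the expected number of pairs among them with equal seeds is at most $\binom M2\ell/S\le M/2$. By enumeration, find a $z$ with at most $M/2$ such pairs. The selected strings then have at least $M/2\ge S/(4\ell)$ distinct seeds. By (2), one of these seeds is not plausible for $P_{j,z}$. A string with that seed is not a prefix of $w$, and we delete it.

Once fewer than $M$ strings remain, we extend each by both bits and increase $j$. When the strings are complete assignments, we test them on $\varphi$. The list never has more than $2M$ entries, and each deletion takes polynomial time. The algorithm thus runs in polynomial time and finds $w$. ∎

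### Proof of Corollary 5

Assume statement 1, and apply it to the ordered Doors tasks. The algorithm above uses the features only by evaluating them on inputs of polynomial size. It can therefore be implemented by polynomial-size circuits. Combine it with the reduction of [17], repeat until the error on inputs of length $m$ is below $2^{-m}$, and fix one random string that works for all these inputs. This gives polynomial-size circuits for SAT.

Conversely, assume NP ⊆ P/poly, and let a polynomial $q$ bound the plan lengths of a class. Let $h(s)$ be the minimum of $q(n)+1$ and the length of a shortest plan from $s$. For a fixed domain, deciding $h(s)\le i$ is in NP, so $h$ has polynomial-size circuits.

The policy with one mode and the single rule $\{h>0\}\mapsto\{h{\downarrow}\}$ is structurally terminating. In a state with $0<h\le q(n)$, it allows at least one transition, and every allowed transition reduces the goal distance. By induction on $h$, it solves every solvable task of the class. ∎
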